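# Scheduling Multi-Task Jobs on Related Machines with the Single-Machine Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs in a computing cluster depend on one another, consist of many parallel tasks, and run on machines of different speeds. For minimizing their weighted completion time without preemption, Aggarwal, Lan, Subramaniam and Xu gave a $2\beta$-approximation for zero release times and a $(2\beta+1)$-approximation for general release times. Here $\beta=1+(m-1)/D$, $m$ is the number of machines, and $D$ is the task-skewness product. We ask how large $D$ must be before the single-machine ratio of 2 is reached. For zero release times, we show that one minimum cut and a greedy rule give the ratio $\max\{2,\beta\}$. This equals 2 as soon as $D\ge m-1$, for any number of machines, any speeds and any precedence graph. For general release times and fixed $\epsilon>0$, we obtain $(1+\epsilon)\max\{2,1/(1-e^{-1/\beta})\}$, which is $2+2\epsilon$ when $D\ge2.26(m-1)$. The ratio 2 is optimal under the Bansal–Khot variant of the Unique Games Conjecture. The term $\beta$ cannot be lowered in any comparison with a single machine of the same total speed.

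**Index Terms:** related machines, precedence constraints, task-skewness product, minimum cut, approximation algorithms.

## I. Introduction

A data-processing pipeline is made of stages that must respect a dependence graph, and each stage is split into tasks that can run side by side. When the tasks are small, a heterogeneous cluster resembles one fast machine. When they are not, some machines stand idle while a stage waits for its last task. This paper studies how much that idle time costs an approximation algorithm.

We use the model of Aggarwal, Lan, Subramaniam and Xu [1]. Jobs are partially ordered, their tasks run without preemption on $m$ related machines, and the objective is $\sum_jw_jC_j$. Granularity is measured by the task-skewness product $D$, the smallest ratio between the size of a job and the size of its largest task. Throughout, we write
$$\beta=1+\frac{m-1}{D},\qquad \phi=\frac{1}{1-e^{-1/\beta}} .$$

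On one machine, the problem has a 2-approximation [2], and a $(2+\epsilon)$-approximation with release times [3]. No constant below 2 is achievable under a variant of the Unique Games Conjecture [4]. On identical machines, the ratio 4 of [5] was improved to $3.387+\epsilon$ by Li [6]. On related machines, the ratio $O(\log m)$ of [7] was improved to $O(\log m/\log\log m)$, also in [6]. The algorithm of [1] exploits the task structure and achieves $2\beta$, or $2\beta+1$ with release times. We know of no published improvement of these two bounds in the regime $D=\Omega(m)$.

The bound $2\beta$ multiplies a factor 2 for choosing the order of the jobs by a factor $\beta$ for packing their tasks. For $m\ge2$, it reaches the single-machine ratio only in the limit $D/m\to\infty$. This raises a question: *is the single-machine ratio already attainable at a finite value of $D/m$?*

We show that it is, because the product of the two factors can be replaced by their maximum. The relaxation that we use decides the order of some pairs of jobs and leaves the others undecided. The factor 2 is lost only on the undecided pairs. With a suitable dispatch rule, the idle capacity that delays a job is caused only by that job and the jobs decided to precede it. The two losses therefore fall on different terms of the objective. Table I compares the results.

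**Table I.** Guarantees for weighted completion time under arbitrary precedence.

| Machines | Release times | Source | Ratio | At $D=m-1$ |
|---|---|---|---|---|
| One | Zero | [2] | $2$ | |
| One | General | [3] | $2+\epsilon$ | |
| Identical | Zero | [6] | $3.387+\epsilon$ | |
| Related | Zero | [6] | $O(\log m/\log\log m)$ | |
| Related | Zero | [1] | $2\beta$ | $4$ |
| Related | General | [1] | $2\beta+1$ | $5$ |
| Related | Zero | Theorem 1 | $\max\{2,\beta\}$ | $2$ |
| Related | General | Theorem 2 | $(1+\epsilon)\max\{2,\phi\}$ | $2.542(1+\epsilon)$ |

Our contributions are the following.

- For zero release times, we give a combinatorial $\max\{2,\beta\}$-approximation. It matches the single-machine ratio whenever $D\ge m-1$, for example when every job has at least $m-1$ equal tasks.
- For general release times, we give a $(1+\epsilon)\max\{2,\phi\}$-approximation, where $\phi<\beta+7/12$. It matches the single-machine ratio of [3] whenever $D\ge2.26(m-1)$. For fixed $\epsilon$, it runs in polynomial time with $m$ and $D$ part of the input.
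- We show that neither term of $\max\{2,\beta\}$ can be lowered: the first under the conjecture of [4], and the second relative to the single-machine lower bound.

Several tools come from earlier work. Our relaxation is the half-integral one of Chudak and Hochbaum [8], studied further by Correa and Schulz [9]. The proof that it yields a partial order adapts the exchange argument of Ambühl and Mastrolilli [10]. It is known that, on one machine, the cost of pairs fixed by the precedence constraints need not be doubled; see [11]. Our idle-time estimate follows Graham's critical-path argument [12]. Bender and Rabin [13] proved a similar estimate for related machines when running tasks may migrate.

For release times, we use the decomposition idea of Sitters and Yang [3] and the $\alpha$-point analysis of Chekuri et al. [14] and Skutella [15], whose constant $2.542$ is $\phi$ at $\beta=2$. A uniformly random threshold also gives a factor 2 for busy time in [6]. Removing long chains and scheduling the remaining jobs by deadlines follows Levey and Rothvoss [16].

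Section II gives the model and Section III the algorithm. Section IV proves the two guarantees, and Section V discusses their tightness.

## II. System Model and Problem Formulation

There is a set $\mathcal J$ of $N$ jobs. Job $j$ has weight $w_j\ge0$, release time $r_j\ge0$, and tasks of sizes $p_{j,1}\ge\dots\ge p_{j,t_j}>0$ with sum $p_j$. For a set $S$ of jobs, $p(S)$ and $w(S)$ denote its total size and weight. All data are rational, and tasks are listed explicitly.

Machine $l\in\{1,\dots,m\}$ has speed $v_l>0$. It runs one task at a time, without interruption, and needs time $p_{j,t}/v_l$ for task $t$ of job $j$. Dividing all sizes and speeds by the total speed, we assume $\sum_lv_l=1$.

A directed acyclic graph $(\mathcal J,E)$ gives the precedence constraints, and $\prec$ is its transitive closure. No task of $j$ may start before $r_j$, or before every job $i\prec j$ is complete. We may assume $r_i\le r_j$ whenever $i\prec j$. A *chain* is a set of pairwise comparable jobs. The completion time $C_j$ is the time at which the last task of $j$ ends, and $\mathrm{OPT}$ is the minimum of $\sum_jw_jC_j$.

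The task-skewness product is $D=\min_jp_j/p_{j,1}$. Our algorithms use it only through the inequality
$$(m-1)\,p_{j,t}\le(\beta-1)\,p_j. \tag{1}$$

As in [14], the lower bound comes from a *pooled machine*. This is a single machine of speed 1 on which job $j$ needs time $p_j$ and may be preempted. Release times and precedence constraints still apply. Let $Z$ be the optimal cost on the pooled machine.

**Lemma 1.** *We have $Z\le\mathrm{OPT}$. Some optimal pooled schedule ends by time $\max_jr_j+p(\mathcal J)$.*

*Proof.* Take any feasible schedule, on the $m$ machines or on the pooled machine, and list the jobs by their completion times $C_j$. On the pooled machine, always run the first released and unfinished job of the list. This respects $\prec$, because predecessors come earlier in the list and are released no later.

Suppose $j$ now completes at $C'_j$. Let $[s,C'_j]$ be the longest interval ending at $C'_j$ throughout which the machine runs $j$ or jobs listed before $j$. Every job run in this interval is released at time $s$ or later, since otherwise the interval could be extended. The original schedule processes all these jobs within $[s,C_j]$, at total speed at most 1. Hence $C'_j\le C_j$.

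The new schedule never idles while a released job is unfinished, which gives the second claim. ∎

## III. Approximation Algorithm

Our algorithm for zero release times, CD (Cut and Dispatch), first adds precedence constraints by solving a problem that we call Cut-Order. It then assigns tasks greedily under the enlarged order.

### A. Cut-Order

Call a set $X\subseteq\mathcal J\times\mathcal J$ *admissible* if

1. it contains every pair $(i,j)$ with $i\prec j$, and no pair $(j,j)$;
2. whenever $(i,j)\in X$, $i'\preceq i$ and $j\preceq j'$, also $(i',j')\in X$.

Cut-Order asks for an admissible set minimizing
$$c(X)=\sum_{(i,j)\in X}(p_iw_j-p_jw_i). \tag{2}$$
Every strict partial order extending $\prec$ is admissible, but an admissible set need not be transitive.

### B. Complexity and Structure of Cut-Order

**Lemma 2.** *Cut-Order has an optimal solution $X^*$ that is contained in every optimal solution. It can be found by one minimum cut computation on $N^2+2$ nodes.*

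*Proof.* Admissible sets are closed under union and intersection, and $c(X\cup X')+c(X\cap X')=c(X)+c(X')$. So the intersection of all optimal solutions is optimal.

Condition 2 consists of the implications $(j,k)\Rightarrow(i,k)$ and $(k,i)\Rightarrow(k,j)$ for $(i,j)\in E$ and $k\in\mathcal J$. Condition 1 forces some pairs in and some out. This is a minimum-weight closure problem, whose optimal solutions are the source sides of the minimum cuts in a network with one node per pair [17]. The smallest source side is the set reachable from the source in the residual network of a maximum flow. ∎

**Lemma 3.** *$X^*$ is a strict partial order extending $\prec$.*

*Proof.* Only transitivity has to be shown. Call a matrix $y\in\{-1,0,1\}^{\mathcal J\times\mathcal J}$ *valid* if

- $y_{ij}=-y_{ji}$ for all $i,j$;
- $y_{ij}=1$ whenever $i\prec j$;
- $y_{i'j'}\ge y_{ij}$ whenever $i'\preceq i$ and $j\preceq j'$.

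Put $c(y)=\sum_{i,j}p_iw_jy_{ij}$. For valid $y$, the set $X(y)=\{(i,j):y_{ij}=1\}$ is admissible and has cost $c(y)$.

Now let $y_{ij}=\mathbf 1[(i,j)\in X^*]-\mathbf 1[(j,i)\in X^*]$. If $i\prec j$ then $(j,i)\notin X^*$, since condition 2 would otherwise give $(i,i)\in X^*$. It follows that $y$ is valid, and $c(y)=c(X^*)$. Thus $X(y)\subseteq X^*$ is optimal, and so $X(y)=X^*$.

For each job $k$, define
$$y^k_{ij}=\operatorname{median}\{\,y_{ij},\ y_{ik}+y_{kj}-1,\ y_{ik}+y_{kj}+1\,\}.$$
We check that $y^k$ is valid. The interval with endpoints $y_{ik}+y_{kj}\pm1$ meets $[-1,1]$, so $y^k_{ij}\in\{-1,0,1\}$. As a function of $(i,j)$, the sum $y_{ik}+y_{kj}$ has the same antisymmetry and monotonicity as $y_{ij}$, and the median inherits both. If $i\prec j$, then $y_{ik}\ge y_{jk}$, so $y_{ik}+y_{kj}\in\{0,1,2\}$ and $y^k_{ij}=1$.

Let $\psi(z)=\operatorname{sign}(z)\max\{|z|-1,0\}$. Then
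$$y^k_{ij}=y_{ij}-\psi(y_{ij}+y_{jk}+y_{ki}), \tag{3}$$
and therefore
$$\sum_kp_k\big(c(y^k)-c(y)\big)=-\sum_{i,j,k}p_ip_kw_j\,\psi(y_{ij}+y_{jk}+y_{ki})=0.$$
The last sum vanishes because exchanging $i$ and $k$ changes the sign of each term.

On the left, each difference is non-negative by optimality, and each $p_k$ is positive. So every $X(y^k)$ is optimal and contains $X^*$.

Finally, suppose $y_{ij}=y_{jk}=1$ and $y_{ik}\le0$. Then $y_{ij}+y_{jk}+y_{ki}\ge2$, and (3) gives $y^k_{ij}<1$. This contradicts $(i,j)\in X^*\subseteq X(y^k)$. ∎

### C. Proposed Algorithm

The procedure **Dispatch** receives a set $S$ of jobs, a strict partial order $\sqsubset$ on $S$, and a start time $T$ at which all machines are free.

- A job becomes *ready* when its last $\sqsubset$-predecessor completes, or at time $T$ if it has none.
- At that instant its tasks are taken one at a time, in any order. Each is appended to the queue of a machine on which it would finish earliest. Jobs that become ready together are taken in any order.
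- Each machine serves its queue in order and never idles while the queue is nonempty.

**Algorithm CD** computes $X^*$ and runs Dispatch on $\mathcal J$ with the order $X^*$ and $T=0$.

The earliest-finish rule is also used in [1], where jobs are taken in a fixed linear order. Here they are taken as they become ready. As a result, no queue contains a gap reserved for a job that is still waiting.

## IV. Proof of the CD Approximation Ratio

Let $\widehat C_j$ denote the completion time of job $j$ in the computed schedule.

**Theorem 1.** *If all release times are zero, CD runs in polynomial time and*
$$\sum_jw_j\widehat C_j\le\max\{2,\beta\}\,Z\le\max\Big\{2,\,1+\frac{m-1}{D}\Big\}\,\mathrm{OPT}.$$

**Theorem 2.** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm for general release times with*
$$\sum_jw_j\widehat C_j\le(1+\epsilon)\max\{2,\phi\}\,Z\le(1+\epsilon)\max\{2,\phi\}\,\mathrm{OPT}.$$

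We have $\phi\le2$ exactly when $\beta\le1/\ln2$, which holds for $D\ge2.26(m-1)$. Also $\phi=\frac12+\frac12\coth\frac1{2\beta}$, so the inequalities $1/z<\coth z<1/z+z/3$ give $\beta<\phi<\beta+7/12$.

Theorem 1 is proved in three steps. The first bounds the capacity that Dispatch leaves unused. The second compares $X^*$ with the pooled optimum. The third combines the two bounds.

### A. Step 1 for Zero Release Times: Unused Capacity

**Lemma 4.** *Run Dispatch on $(S,\sqsubset,T)$. For each $j\in S$ there is a $\sqsubset$-chain $\Gamma$ with last element $j$ such that*
$$\widehat C_j\le T+p(\{i\in S: j\not\sqsubset i\})+(\beta-1)\,p(\Gamma).$$

*Proof.* The *unused capacity* of a time interval is $\sum_lv_l\cdot(\text{idle time of machine }l\text{ in the interval})$.

Consider a job $i$ that becomes ready at time $\rho_i$, and let $t$ be its last task to finish. Just before $t$ is appended, let $f_l\ge\rho_i$ be the time at which machine $l$ will finish the work given to it so far, with $f_l=\rho_i$ if no such work remains. Machine $l$ is busy throughout $[\rho_i,f_l]$, and the earliest-finish rule gives
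$$\widehat C_i\le f_l+p_{i,t}/v_l\qquad\text{for every }l.$$
So each machine leaves at most $p_{i,t}$ units of capacity unused in $[\rho_i,\widehat C_i]$. The machine that receives $t$ leaves none. By (1), the unused capacity of this interval is at most $(\beta-1)p_i$.

Starting from $j$, move repeatedly to a predecessor that completes last, until a job without predecessors is reached. The jobs visited form a chain $\Gamma$, and their intervals $[\rho_i,\widehat C_i]$ cover $[T,\widehat C_j]$. The unused capacity of $[T,\widehat C_j]$ is thus at most $(\beta-1)p(\Gamma)$.

The total capacity of this interval is $\widehat C_j-T$, and no successor of $j$ is processed in it. The lemma follows. ∎

### B. Step 2 for Zero Release Times: The Lower Bound

For a strict partial order $X$ on $\mathcal J$, define
$$A_j(X)=p_j+\sum_{i:(i,j)\in X}p_i,\qquad B_j(X)=p(\mathcal J)-\sum_{k:(j,k)\in X}p_k .$$
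These are the earliest and latest completion times of $j$ when the jobs are run consecutively on the pooled machine in a linear extension of $X$. In particular $A_j(X)\le B_j(X)$. We write $A_j$ and $B_j$ for the values at $X^*$.

**Lemma 5.** *For any release times, $\sum_jw_j(A_j+B_j)\le2Z$.*

*Proof.* By (2), every strict partial order $X$ satisfies
$$\sum_jw_j\big(A_j(X)+B_j(X)\big)=\sum_jw_j\big(p_j+p(\mathcal J)\big)+c(X).$$
By Lemma 3, $X^*$ is such an order, and it minimizes the left side among those extending $\prec$.

Let $X$ be the linear order in which jobs complete in an optimal pooled schedule, with completion times $C_j$. Then $X$ extends $\prec$, and $A_j(X)=B_j(X)\le C_j$. ∎

### C. Step 3 for Zero Release Times: Combining the Bounds

*Proof of Theorem 1.* Lemmas 2 and 3 show that CD computes a feasible schedule in polynomial time. A chain of $X^*$ ending in $j$ has size at most $A_j$, so Lemma 4 gives
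$$\widehat C_j\le B_j+(\beta-1)A_j=\beta A_j+2\cdot\frac{B_j-A_j}{2}\le\max\{2,\beta\}\,\frac{A_j+B_j}{2}. \tag{4}$$
Multiply by $w_j$, sum over $j$, and apply Lemmas 5 and 1. ∎

In (4), the factor $\beta$ multiplies only the work of $j$ and its predecessors. The factor 2 multiplies only the term $(B_j-A_j)/2$, which is half the work incomparable with $j$.

### D. Extension to General Release Times

With release times we cannot impose $X^*$, since it may make a job wait for another that is released much later. We separate the two losses differently. Jobs on long chains cause almost all of the idle capacity, but their timing can be enumerated. The other jobs lose a factor 2 in the rounding, but cause almost no idle capacity.

Let $R=\max\{2,\phi\}$. We first treat instances with a bounded horizon.

**Proposition 1.** *Fix an integer $K\ge1$. Given $\Delta>0$ with $\max_jr_j+p(\mathcal J)\le K\Delta$, one can find in polynomial time a schedule that ends by time $2\beta K\Delta$ and costs at most $RZ+3R\Delta\,w(\mathcal J)$.*

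Dividing sizes and release times by $\Delta$, we assume $\Delta=1$ until the proposition is proved.

#### 1) Enumeration and linear program

While the remaining jobs contain a $\prec$-chain of size greater than $1/K$, remove one. Since $p(\mathcal J)\le K$, at most $K^2$ chains are removed. Their jobs are *heavy* and form the set $H$. The other jobs are *light* and form the set $L$. Every chain of light jobs, and hence every light job, has size at most $1/K$.

A *guess* assigns integers $1\le a_h\le b_h\le K$ to each heavy job, with $b_h\le a_{h'}$ whenever $h\prec h'$ lie on the same removed chain. Along one chain, a guess is a non-decreasing sequence of at most $2N$ numbers from $\{1,\dots,K\}$. There are therefore at most $(2N+1)^{K^3}$ guesses.

For each guess we solve a linear program. The variable $x_{j,k}$ represents the fraction of job $j$ processed by time $k$. Put
$$C_h^{LP}=b_h\quad(h\in H),\qquad C^{LP}_j=\sum_{k=1}^K(1-x_{j,k-1})\quad(j\in L).$$
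We minimize $\sum_jw_jC_j^{LP}$ subject to
$$0=x_{j,0}\le x_{j,1}\le\dots\le x_{j,K}=1,\qquad x_{j,k}=0\ \text{ for }k\le r_j, \tag{5}$$
$$\sum_jp_j(x_{j,k}-x_{j,k-1})\le1\qquad(1\le k\le K), \tag{6}$$
$$x_{j,k}\le x_{i,k}\qquad(i\prec j,\ 1\le k\le K), \tag{7}$$
and, for every heavy job $h$,
$$x_{h,a_h-1}=0,\quad x_{h,b_h}=1,\quad x_{i,a_h}=1\ \ (i\prec h),\quad x_{j,b_h-1}=0\ \ (h\prec j). \tag{8}$$

**Lemma 6.** *For some guess, the program is feasible and has value at most $Z+w(\mathcal J)$.*

*Proof.* By Lemma 1, some optimal pooled schedule ends by time $K$. Let $C_j$ be its completion times, and let $x_{j,k}$ be the fraction of $j$ that it processes by time $k$. Let $a_h$ be the first $k$ with $x_{h,k}>0$, and $b_h$ the first $k$ with $x_{h,k}=1$.

Constraints (5) and (6) are immediate. If $i\prec j$ and $x_{j,k}>0$, then $x_{i,k}=1$. This gives (7), (8), and $b_h\le a_{h'}$ for $h\prec h'$. Finally, $C^{LP}_j\le\lceil C_j\rceil\le C_j+1$ for every job. ∎

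We fix a guess and a solution $x$ of smallest value.

#### 2) Rounding into batches

Take thresholds $\alpha,\gamma\in(0,1]$, and set
$$d_j=\min\{k:x_{j,k}\ge\alpha\}\quad(j\in L),\qquad d_h=\min\{k:x_{h,k}\ge\gamma\}\quad(h\in H).$$
Define
$$\ell_k=\sum_{j\in L}p_j(x_{j,k}-x_{j,k-1}),\qquad u_k=\sum_{j\in L:\,d_j=k}p_j(1-x_{j,k}).$$
Thus $\ell_k$ is the light work that $x$ performs in the $k$-th time unit. The quantity $u_k$ is the unfinished work of the light jobs that reach their threshold in that unit.

We form batches $1,\dots,K$. Batch $k$ receives the heavy jobs $H_k=\{h\in H:d_h=k\}$.

List the light jobs by non-decreasing $d_j$, breaking ties by a fixed linear extension of $\prec$. A light job is *eligible* at step $k$ if $x_{j,k}>0$. At step $k=1,\dots,K$, repeatedly add the first eligible unassigned job of the list to batch $k$. Do so as long as such a job exists and the light jobs of the batch have total size less than $\ell_k+u_k$.

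**Lemma 7.** *Every job $j$ is assigned to a batch $k\le d_j$ with $x_{j,k}>0$. If $i\prec j$, the batch of $i$ is not later than the batch of $j$.*

*Proof.* The first claim is clear for heavy jobs. Suppose a light job $j$ is still unassigned after step $d=d_j$, and let $S$ be the prefix of the list ending at $j$. Call a step *full* if it ends with an eligible job of $S$ unassigned. Step $d$ is full. Let $s$ be the smallest index such that steps $s,\dots,d$ are all full.

A full step $k$ assigns only jobs of $S$, of total size at least $\ell_k+u_k$. Let $S'$ consist of $j$ and the light jobs assigned in steps $s,\dots,d$. Then
$$p(S')>\sum_{k=s}^d(\ell_k+u_k).$$
Either $s=1$ or step $s-1$ is not full. In both cases, every $i\in S'$ has $x_{i,s-1}=0$. Hence $s\le d_i\le d$, and
$$p_i=\sum_{k=s}^{d_i}p_i(x_{i,k}-x_{i,k-1})+p_i(1-x_{i,d_i}).$$
Summing over $S'$ gives $p(S')\le\sum_{k=s}^d(\ell_k+u_k)$, a contradiction.

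For the second claim, let $i\prec j$.

- If $j$ is heavy, (8) gives $d_i\le a_j\le d_j$.
- If $i$ is heavy, its batch is $d_i\le b_i$. The batch $k$ of $j$ has $x_{j,k}>0$, so $k\ge b_i$ by (8).
- If both are light, (7) shows that $i$ comes before $j$ in the list and is eligible whenever $j$ is. ∎

We run the batches in order. Let $F_0=0$. Batch $k$ is scheduled by Dispatch, under the order $\prec$, from time $\max\{k,F_{k-1}\}$. Let $F_k$ be the time at which it ends; an empty batch ends when it starts. A job $j$ in batch $k$ has $x_{j,k}>0$, so $r_j<k$ by (5). By Lemma 7, the schedule is feasible.

**Lemma 8.** *For every $k$,*
$$F_k\le k+1+\beta+\sum_{q\le k}u_q+W_k,\qquad\text{where}\quad W_k=\sum_{h\in H:\,x_{h,k}\ge\gamma}p_h(\beta+\gamma-x_{h,k}).$$

*Proof.* The light jobs of batch $q$ have total size at most $\ell_q+u_q+1/K$. Any chain in this batch has size at most $p(H_q)+1/K$. By Lemma 4, the batch lasts at most
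$$\ell_q+u_q+\beta\,p(H_q)+\beta/K .$$
Let $s\le k$ be the largest index such that batch $s$ starts at time $s$. It exists because batch 1 starts at time 1. Batches $s,\dots,k$ run back to back, so
$$F_k\le s+\beta+\sum_{q=s}^k\big(\ell_q+u_q+\beta\,p(H_q)\big).$$
A heavy job with $d_h\ge s$ has $x_{h,s-1}<\gamma$. Summing (6) over $s,\dots,k$ therefore gives
$$\sum_{q=s}^k\ell_q+\sum_{h\in H:\,s\le d_h\le k}p_h(x_{h,k}-\gamma)\le k-s+1 .$$
Substitute this into the previous inequality. The lemma follows because all $u_q$ and all terms of $W_k$ are non-negative. ∎

#### 3) Choice of the thresholds

Choose $\alpha$ uniformly from $(0,1]$. Independently, choose $\gamma$ from $(0,1]$ with density $\frac{\phi-1}{\beta}e^{\gamma/\beta}$. This is a probability density because $\phi-1=1/(e^{1/\beta}-1)$.

**Lemma 9.** *Every job satisfies $\mathbb E[\widehat C_j]\le R\,C_j^{LP}+1+\beta$.*

*Proof.* Let $\Lambda_k=\sum_{q\le k}\ell_q$. For $z\in[0,1]$,
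$$\int_0^z(\beta+\gamma-z)\,\frac{e^{\gamma/\beta}}{\beta}\,d\gamma=\Big[(\gamma-z)e^{\gamma/\beta}\Big]_0^z=z .$$
Together with (6), this gives
$$\mathbb E[W_k]=(\phi-1)\sum_{h\in H}p_hx_{h,k}\le(\phi-1)(k-\Lambda_k). \tag{9}$$

Fix $j$. Let $\kappa=d_j$ if $j$ is light, and $\kappa=b_j$ if $j$ is heavy. In both cases $\widehat C_j\le F_\kappa$, $\mathbb E[\kappa]=C^{LP}_j$, and $\kappa$ does not depend on $\gamma$. We claim that for every $q$,
$$\mathbb E\big[u_q\,\mathbf 1[\kappa\ge q]\big]\le\ell_q\Pr[\kappa\ge q]. \tag{10}$$

A light job $i$ has $\Pr[d_i=q]=x_{i,q}-x_{i,q-1}$, so
$$\mathbb E\big[p(\{i\in L:d_i=q\})\big]=\ell_q .$$
If $j$ is heavy, then $\kappa$ is constant and (10) follows. If $j$ is light, the events $d_i=q$ and $d_j\ge q$ together imply $x_{j,q-1}<\alpha\le x_{i,q}$. In that case
$$1-x_{i,q}\le1-x_{j,q-1}=\Pr[\kappa\ge q].$$
Hence $u_q\mathbf 1[\kappa\ge q]\le\Pr[\kappa\ge q]\cdot p(\{i\in L:d_i=q\})$ for every $\alpha$, and taking expectations gives (10).

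Summing (10) over $q$ yields $\mathbb E[\sum_{q\le\kappa}u_q]\le\mathbb E[\Lambda_\kappa]$. Lemma 8 and (9) now give
$$\mathbb E[\widehat C_j]\le1+\beta+\mathbb E\big[\kappa+\Lambda_\kappa+(\phi-1)(\kappa-\Lambda_\kappa)\big]=1+\beta+\mathbb E\big[2\Lambda_\kappa+\phi\,(\kappa-\Lambda_\kappa)\big].$$
Since $0\le\Lambda_\kappa\le\kappa$, the last expectation is at most $R\,\mathbb E[\kappa]$. ∎

*Proof of Proposition 1.* By Lemmas 6 and 9, and since $1+\beta\le2R$, the expected cost is at most $RZ+3R\,w(\mathcal J)$. Every possible outcome arises with $\alpha$ and $\gamma$ among the at most $NK$ positive values $x_{j,k}$. We try all these pairs and keep the cheapest schedule.

By Lemma 4, each batch lasts at most $\beta$ times its size. So every outcome ends by time $K+\beta\,p(\mathcal J)\le2\beta K$. ∎

#### 4) Removing the bound on the horizon

*Proof of Theorem 2.* Take a linear extension of $X^*$, and let $P_j$ be the total size of $j$ and the jobs before it. Put $g_j=\max\{r_j,P_j\}$. These numbers have three properties.

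- If $i\prec j$, then $g_i\le g_j$.
- For every $z>0$, the jobs with $g_j\le z$ have release times at most $z$ and total size at most $z$.
- $\sum_jw_jg_j\le3Z$. This follows from $P_j\le B_j$, Lemma 5, and $\sum_jw_jr_j\le Z$.

Let $Q=\lceil66/\epsilon\rceil$ and $K=2^{Q+1}$. For a shift $\nu\in\{0,\dots,Q-1\}$ and $n\in\mathbb Z$, define
$$\Delta_n=2^{nQ+\nu},\qquad\mathcal J_n=\{j:\Delta_n\le g_j<\Delta_{n+1}\}.$$
Since $K\Delta_n=2\Delta_{n+1}$, Proposition 1 applies to each nonempty $\mathcal J_n$, with the induced order and $\Delta=\Delta_n$. We keep the same $\beta$, as (1) still holds. The resulting schedule ends by time $4\beta\Delta_{n+1}$.

Delay this schedule by $8\beta\Delta_n$. It then lies within $[8\beta\Delta_n,8\beta\Delta_{n+1}]$. The delayed schedules do not overlap, and the first property shows that their union is feasible.

Restricting an optimal pooled schedule to each $\mathcal J_n$ shows that the pooled optima of these sets sum to at most $Z$. As $\beta\le R$, the total cost is at most
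$$RZ+11R\sum_n\Delta_n\,w(\mathcal J_n).$$
As $\nu$ varies, the value $\Delta_n$ attached to job $j$ runs through the $Q$ largest powers of two not exceeding $g_j$. Their sum is at most $2g_j$. By the third property, some shift has $\sum_n\Delta_nw(\mathcal J_n)\le6Z/Q$.

Trying all shifts gives cost at most $(1+66/Q)RZ\le(1+\epsilon)RZ$. The constant $K$ depends only on $\epsilon$, so the running time is polynomial. ∎

**Remark.** Both theorems remain true if the tasks within a job have precedence constraints of their own. In that case, define $D$ as the smallest ratio between the size of a job and the largest total size of a chain of its tasks, and dispatch each task when it becomes ready. The proof of Lemma 4 then follows a chain of tasks, whose part inside job $i$ has size at most $p_i/D$. Nothing else changes.

## V. Tightness of the Guarantee

**Proposition 2.** *Fix integers $m\ge2$ and $D\ge1$, and consider instances with these parameters and zero release times.*

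*(a) Some instance has $\mathrm{OPT}=\beta Z$.*

*(b) A polynomial-time algorithm with a constant ratio below 2 for these instances would give one for the single-machine problem.*

*Proof.* (a) Take one job of weight 1 with $D$ unit tasks. Before normalization, let one machine have speed $D$ and the others speed 1. Either some task runs on a slow machine, or all tasks run on the fast one. So $\mathrm{OPT}=1$, while $Z=D/(D+m-1)=1/\beta$.

(b) Suppose the ratio is $2-\epsilon$. Take a single-machine instance, giving any job of size zero a negligible positive size. Split each job into $D$ equal tasks. Let one machine have speed $1-\epsilon/4$, and let the others share the speed $\epsilon/4$.

The single-machine optimum is $Z$, and using only the fast machine shows that $\mathrm{OPT}\le Z/(1-\epsilon/4)$. The proof of Lemma 1 converts any schedule into a single-machine sequence of no greater cost. We obtain the ratio $(2-\epsilon)/(1-\epsilon/4)<2$. ∎

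Bansal and Khot [4] exclude the algorithm in (b) under their variant of the Unique Games Conjecture. Under that assumption, Theorem 1 is optimal for $D\ge m-1$, and Theorem 2 is optimal up to $\epsilon$ for $D\ge2.26(m-1)$.

For integers $D\le m-1$, part (a) and Theorem 1 show that the worst value of $\mathrm{OPT}/Z$ is exactly $\beta$. So $m-1$ is the smallest integer $D$ at which the ratio 2 can be certified against $Z$. The linear program of [1] has the same limitation: after adding $m$ tasks of vanishing size to the example in (a), its value also tends to $1/\beta$. These are limits of the two lower bounds and are not hardness results.

## VI. Conclusions and Future Work

With zero release times, the losses from ordering jobs and from packing their tasks combine as a maximum. Once no task exceeds a $1/(m-1)$ fraction of its job, $m$ related machines admit the same ratio 2 as one machine. With release times, a fraction smaller by a factor of $2.26$ suffices for $2+\epsilon$.

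We do not know whether $D\ge m-1$ already gives $2+\epsilon$ with release times. The running time in Theorem 2 has an exponent of $2^{O(1/\epsilon)}$, and a practical algorithm for that case is desirable. It is also open whether a stronger lower bound yields the ratio 2 for $D\ge cm$ with some constant $c<1$. When $D$ is much smaller than $m$, the bound of [6] remains better than ours.
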